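# Fewer Fourier Measurements for Stable Recovery of Block Sparse Signals: An Additive Block RIP Bound

Claude

*Autonomous unpublished manuscript*

**Abstract— Consider signals of length $N=qd$ supported on $s$ out of $q$ blocks of size $d$. We prove that**
$$M=O\big(\delta^{-2}\,sd\,[\log(2s)\log(eq/s)+\log d]\big)$$
**random rows of the discrete Fourier transform (DFT), or of any unitary matrix with entries of equal modulus, have the block restricted isometry property (RIP) with constant $\delta$. This removes the product $\log d\,\log(q/s)$ from the bound given by the best published standard RIP estimate. For $s\ge2$ and $M\le N/2$, the expected block RIP constant obeys a matching lower bound for Walsh–Hadamard matrices with dyadic parameters, and for the DFT when $\log(2s)\log(eq/s)=O(\log N)$. For the DFT with long blocks, meaning $d\to\infty$, $\log(2s)\log(eq/s)=o(\log d)$ and $s\log d=o(q)$, we find the exact threshold $M\sim sd\log d/J(\delta)$ at each fixed $\delta$. Here $J$ is given by an extremal problem for bandlimited functions.**

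## I. Introduction

The nonzero coefficients of many signals occur in blocks. With Gaussian measurements this structure lowers the cost of stable recovery, and the saving is expressed through the block RIP [2], [3].

For Fourier measurements, Pan and Gao [1] adapted the argument of Rudelson and Vershynin [4] to the block setting. Standard RIP bounds have been improved by Bourgain [5], by Haviv and Regev [6], and recently by Burstein, Iosevich and Krause [7]. These bounds apply to block sparse signals at sparsity $sd$. One can also use the matrix Chernoff inequality [8] on each support and take a union bound. At fixed distortion, the sufficient numbers of rows have the following orders.

| Source | Number of rows |
|---|---|
| Pan and Gao [1] | $sd\,\log q\,\log(sd\log q)\log^2 s$ |
| Haviv and Regev [6] | $sd\,\log^2(sd)\log N$ |
| Burstein, Iosevich and Krause [7] | $sd\,\log(2sd)\log(eq/s)$ |
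| Union bound and [8] | $sd\,[s\log(eq/s)+\log d]$ |
| **Theorem 1** | $sd\,[\log(2s)\log(eq/s)+\log d]$ |

The last line never has larger order than the others. For $d\asymp q$ and $s\asymp\log N$ it is $sd\log N\log\log N$, while all the others are at least $sd\log^2N$. Theorem 1 also has the dependence $\delta^{-2}$ on the distortion. It requires only a bound on the energy of each row in each block, so it covers matrices with large individual entries.

Theorem 2 gives the lower bounds stated in the abstract. They are block counterparts of those of Błasiok et al. [9], whose subspace examples we use, and of Bandeira, Lewis and Mixon [10]. Theorem 3 gives the leading constant for the DFT with long blocks. Its localization argument is in the spirit of the work of Sen and Virág [11] on random Toeplitz matrices.

The proof of Theorem 1 uses amplitude levels as in [5], [6]. From [7] it takes the idea of charging all levels to one entropy potential. Selecting a chain by penalized optimization is related to [12], measuring it by the information in a maximizer to [13], and our use of transportation to [14]. The new ingredient is a potential that charges the support and the coefficients at different rates, together with inequality (6) below. Its quadratic part is familiar from structured sparsity norms [15].

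## II. Review and Problem Formulation

Logarithms are natural, $e(\theta)=e^{2\pi\mathrm i\theta}$, and $C,c$ denote positive absolute constants. Inner products are linear in the first argument. Split $\{0,\dots,N-1\}$ into $q$ consecutive blocks of size $d$. For $x\in\mathbb C^N$, write $x[\omega]$ for a coordinate and $x_j\in\mathbb C^d$ for the $j$-th block.

*Definition 1 (block sparsity):* For $1\le s\le q$, let $\Sigma_s$ be the set of $x$ with $\|x\|_2\le1$ and at most $s$ nonzero blocks. Put
$$\Lambda=\log(2s)\log(eq/s).$$

Let $\Phi$ be an $N\times N$ unitary matrix, and write
$$f_x(t)=\sqrt N(\Phi x)[t]=\langle x,a_t\rangle,\qquad \kappa=\max_{t,j}\|a_{t,j}\|_2^2 .$$
Then $d\le\kappa\le N$, and $|f_x|^2\le s\kappa$ for $x\in\Sigma_s$. If all entries of $\Phi$ have equal modulus, then $\kappa=d$. For the DFT, $f_x(t)=\sum_\omega x[\omega]e(\omega t/N)$.

As in [1], let $\tau_t$ be independent Bernoulli variables of mean $p=M/N$, and let $\Omega=\{t:\tau_t=1\}$. The measurement matrix is $F=\sqrt{N/M}\,\Phi^\Omega$, formed from the rows in $\Omega$. For a real function $h$, put
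$$Z(h)=\frac1M\sum_t(\tau_t-p)h(t).$$

*Definition 2 (block RIP [3]):* The block RIP constant of $F$ is
$$\delta_{s|d}=\sup_{x\in\Sigma_s}\big|\|Fx\|_2^2-\|x\|_2^2\big|=\sup_{x\in\Sigma_s}|Z(|f_x|^2)| .$$

*Remark 1:* The definition in [1] permits a further rescaling of $F$, which can only lower the constant. Our upper bounds therefore hold for that definition too. Our lower bounds refer to Definition 2.

By [3], if $\delta_{2s|d}<\sqrt2-1$, then minimizing $\sum_j\|x_j\|_2$ subject to the measurements stably recovers every $s$-block sparse signal. The problem is thus to find how large $M$ must be for $\delta_{s|d}$ to be small. We use the following known facts, in which $g$ is a real standard Gaussian vector.

**(F1)** [16] A law with relative entropy $H$ with respect to the law of $g$ can be coupled with $g$ at mean squared distance at most $2H$.

**(F2)** [8] For Hermitian $n\times n$ matrices $A_i$, we have $E\|\sum g_iA_i\|\le\sqrt{2\log(2n)}\,\|\sum A_i^2\|^{1/2}$.

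**(F3)** [17] Suppose $|h|\le k$ and $N^{-1}\sum_th(t)^2\le\nu k$ for all $h\in\mathcal H$. Then $Y=\sup_{\mathcal H}|Z(h)|$ satisfies, for $u>0$,
$$P(Y\ge EY+u)\le C\exp\Big(-\frac{Mu}{Ck}\log\Big(1+\frac{u}{\nu+EY}\Big)\Big).$$

**(F4)** [18] If $n$ real vectors $v$ are pairwise at Euclidean distance at least $a$, then $E\max_v\langle g,v\rangle\ge ca\sqrt{\log n}$. If also $\|v\|_\infty\le b$, the same expectation with independent random signs in place of $g$ is at least $c\min(a\sqrt{\log n},a^2/b)$.

**(F5)** [19] For nonnegative functions on $\mathbb R/\mathbb Z$, we have $\int(G_1*G_2)G_3\le\int(G_1^\#*G_2^\#)G_3^\#$, where $\#$ denotes symmetric decreasing rearrangement.

## III. Block RIP Guarantees for Fourier Measurements

The following lemma takes the place of Lemma 1 of [1].

**Lemma 1:** Let $a_1,\dots,a_l\in\mathbb C^N$ satisfy $\|a_{i,j}\|_2\le1$ for all $i,j$. Put $f_x(i)=\langle x,a_i\rangle$ and $R^2=\sup_{x\in\Sigma_s}\sum_i|f_x(i)|^2$. For every $D\ge\max(1,\min(d,l))$,
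$$E\sup_{x\in\Sigma_s}\Big|\sum_{i=1}^lg_i|f_x(i)|^2\Big|\le C\sqrt{s(\Lambda+\log D)}\,\sqrt{R^2+l/D}. \tag{1}$$

*Proof:* Write $L=\Lambda+\log D$ and $\rho^2=R^2+l/D$. It suffices to treat a finite subset of $\Sigma_s$ containing $0$. For each of its elements $x$, fix a set $S(x)$ of exactly $s$ blocks containing the support.

Let $X=X(g)$ maximize $\sum_ig_i|f_x(i)|^2$ over this subset, with ties broken in a fixed order, and put $f=f_X$. By symmetry it is enough to prove
$$E\langle g,|f|^2\rangle\le C\rho\sqrt{sL}. \tag{2}$$

*Step 1: a potential for the support and the coefficients.* Let $\mathcal K$ be the convex set of pairs $z=(w,x)$ with
$$w\in[0,1]^q,\qquad\sum_jw_j=s,\qquad\sum_j\|x_j\|_2^2/w_j\le1 .$$
Here $x_j=0$ is required when $w_j=0$, and $0/0=0$. On $\mathcal K$ we have $|f_x(i)|\le\sqrt s$. Put $A_2=\log(8es^3)$, $A_1=s(A_2+\log D)$, and
$$\Psi(w,x)=A_1\sum_j\frac{\|x_j\|_2^2}{w_j}+A_2\sum_jw_j\log w_j .$$
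Since $-s\log(q/s)\le\sum_j w_j\log w_j\le0$,
$$\sup_{\mathcal K}\Psi-\inf_{\mathcal K}\Psi\le CsL. \tag{3}$$

Take $z=(w,x)$ and $z'=(w',x')$ in $\mathcal K$ with $\operatorname{supp}w'\subseteq\operatorname{supp}w$. Put $y_j=x_j/w_j$, $y_j'=x_j'/w_j'$ and $\lambda_j=w_j'/w_j$. With $\vartheta(\lambda)=\lambda\log\lambda-\lambda+1$, define
$$Q_1=\sum_jw_j'\|y_j'-y_j\|_2^2,\qquad Q_2=\sum_jw_j\vartheta(\lambda_j).$$
Both are nonnegative. If $z'$ is random with mean $z$, expanding them gives
$$E\Psi(z')-\Psi(z)=E(A_1Q_1+A_2Q_2). \tag{4}$$

Define the following quantities, which depend only on $z$:
$$\sigma_i^2=\sum_jw_j|\langle y_j,a_{i,j}\rangle|^2\le1,\qquad\pi_i=\frac{\sigma_i^2+1/D}{8s^3}.$$
Applying the definition of $R$ to each single block gives $\sum_i\sigma_i^2\le R^2\sum_jw_j\|y_j\|_2^2\le R^2$. Hence
$$\sum_i\pi_i\le\rho^2/(8s^3). \tag{5}$$
We claim that, for every $i$,
$$|f_{x'}(i)-f_x(i)|^2\log(e/\pi_i)\le40(A_1Q_1+A_2Q_2). \tag{6}$$
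We have $s\log(e/\pi_i)\le A_1$ and $\log(e/\pi_i)\le A_2\log(e/\sigma_i)$. By Cauchy–Schwarz, (6) therefore follows from
$$|f_{x'}(i)-f_x(i)|\le2\sqrt{sQ_1}+6\sqrt{Q_2/\log(e/\sigma_i)}, \tag{7}$$
where the last term is $0$ if $\sigma_i=0$.

If $Q_1\ge1$, then (7) holds because its left side is at most $2\sqrt s$. Suppose $Q_1<1$, and put $\phi_j=\langle y_j,a_{i,j}\rangle$. The triangle inequality gives $\sum_jw_j'|\phi_j|^2\le(1+\sqrt{Q_1})^2\le4$. Moreover,
$$f_{x'}(i)-f_x(i)=\sum_jw_j'\langle y_j'-y_j,a_{i,j}\rangle+\sum_j(w_j'-w_j)\phi_j .$$
The first sum has modulus at most $\sqrt{sQ_1}$. The second vanishes if $\sigma_i=0$. Otherwise, split it at $T=e^2/\sigma_i$.

- For $\lambda\le T$ we have $\vartheta(\lambda)\ge(\lambda-1)^2/(2T)$. The indices with $\lambda_j\le T$ thus contribute at most $\sigma_i\sqrt{2TQ_2}=e\sqrt{2\sigma_iQ_2}$.
- For $\lambda>T$ we have $\vartheta(\lambda)\ge\lambda\log(e/\sigma_i)$. The remaining indices thus contribute at most $2(\sum_{\lambda_j>T}w_j')^{1/2}\le2\sqrt{Q_2/\log(e/\sigma_i)}$.

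Since $\sigma_i\log(e/\sigma_i)\le1$ and $e\sqrt2+2<6$, this proves (7).

*Step 2: partitions.* Let $\eta_n=2^{-n}\sqrt s$, and let $r$ be the least positive integer with $\eta_r\le1$. Then $\eta_r\ge1/2$, $r\le s$ and $r\le C\log(2s)$.

Consider partitions $\mathcal P$ of the finite set of values that $X$ takes with positive probability. Let $H(\mathcal P)$ be the Shannon entropy of the cell containing $X$, and put
$$U(\mathcal P)=E\,\Psi\big(E[(1_{S(X)},X)\mid\mathcal P]\big).$$
Let $\mathcal P_0$ be trivial. For $1\le n\le r$, choose $\mathcal P_n$ to maximize $U(\mathcal P)-\eta_n^2H(\mathcal P)/160$ among the refinements of $\mathcal P_{n-1}$. With $H_n=H(\mathcal P_n)$, comparison with $\mathcal P_{n-1}$ gives
$$\eta_n^2(H_n-H_{n-1})\le160\,\big(U(\mathcal P_n)-U(\mathcal P_{n-1})\big).$$
Summing, and using (3) and $\sum_{n\ge m}\eta_n^2\le\frac43\eta_m^2$, we obtain
$$\sum_{n=1}^r\eta_n^2H_n\le CsL. \tag{8}$$

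Put $u_n=E[f\mid\mathcal P_n]$. Fix a cell $\mathcal C$ of $\mathcal P_n$, and compute $\pi_i$ at the conditional mean $z$ of $(1_{S(X)},X)$ on $\mathcal C$. We claim that
$$P\big(|f(i)-u_n(i)|>\eta_n\mid\mathcal C\big)\le4\pi_i. \tag{9}$$

If not, then for some $\zeta\in\{\pm1,\pm\mathrm i\}$ the event $\operatorname{Re}\big(\zeta(f(i)-u_n(i))\big)>\eta_n/2$ has conditional probability $\theta>\pi_i$. Also $\theta<1$, because $f(i)-u_n(i)$ has conditional mean zero. Split $\mathcal C$ along this event. The conditional mean $z'$ on the event satisfies $|f_{x'}(i)-f_x(i)|\ge\eta_n/2$.

By (4) and (6), the split raises $U$ by at least $P(\mathcal C)\,\theta\,\eta_n^2\log(e/\pi_i)/160$. It raises $H$ by at most $P(\mathcal C)\,\theta\log(e/\theta)$. As $\theta>\pi_i$, this contradicts maximality and proves (9).

Call $i$ *exceptional* if $|f(i)-u_n(i)|>\eta_n$ for some $1\le n\le r$. By (5) and (9), the expected number of exceptional indices is at most $r\rho^2/(2s^3)\le\rho^2/s^2$.

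*Step 3: decomposition.* Define, coordinatewise, $v_0=0$, $v_n=u_n1_{\{|u_n|>2\eta_n\}}$ and $\Delta_n=v_n-v_{n-1}$. Then
$$|f|^2=\sum_{n=1}^rW_n+W_*,\qquad W_n=|f-v_{n-1}|^2-|f-v_n|^2,\qquad W_*=|f-v_r|^2 .$$
At a nonexceptional index we have $|f-v_n|\le\min(3\eta_n,|f|)$, and $v_n\ne0$ implies $|f|>\eta_n$. At such an index, therefore,
$$|\Delta_n|\le9\eta_n1_{\{|f|>\eta_n\}},\quad|W_n|\le36\eta_n^21_{\{|f|>\eta_n\}},\quad|v_r|\le2|f|,\quad W_*\le3|f| .$$
Also $\sum_n\eta_n^21_{\{|f|>\eta_n\}}\le\frac43|f|^2$ and $\|f\|_2\le R$.

At an exceptional index, each of $|\Delta_n|^2$, $|v_r|^2$, $|W_n|$ and $W_*$ is at most $4s$. Since $r\le s$ and $\sum_{n\le r}\eta_n^{-2}\le16/3$, the two kinds of indices together give
$$E\Big[\sum_n\|\Delta_n\|_2^2+\sum_n\eta_n^{-2}\|W_n\|_2^2+\|v_r\|_2^2+\|W_*\|_2^2\Big]\le C\rho^2. \tag{10}$$

*Step 4: summation.* Suppose that on each cell $\mathcal C$ of a partition $\mathcal P$, a random vector $W=W(g)$ lies in a fixed bounded set $\mathcal T_{\mathcal C}$. Let $b_{\mathcal C}=E\sup_{v\in\mathcal T_{\mathcal C}}\langle g,v\rangle$ be the Gaussian width of that set.

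The law of $g$ given $\mathcal C$ has relative entropy $\log(1/P(\mathcal C))$. Couple it with a standard Gaussian vector $g'$ by (F1), and write $\langle g,W\rangle=\langle g',W\rangle+\langle g-g',W\rangle$. Averaging over the cells and applying Cauchy–Schwarz yields
$$E\langle g,W\rangle\le\sum_{\mathcal C}P(\mathcal C)b_{\mathcal C}+\sqrt{2H(\mathcal P)\,E\|W\|_2^2}. \tag{11}$$

On a cell of $\mathcal P_n$, the vectors $v_{n-1}$ and $v_n$ are fixed, and $W_n$ is a fixed vector plus $2\operatorname{Re}(f_X\overline{\Delta_n})$. Letting $X$ range over $\Sigma_s$ gives a set of width at most
$$2E\max_{|S|=s}\Big(\sum_{j\in S}\|\xi_j\|_2^2\Big)^{1/2},\qquad\xi=\sum_ig_i\Delta_n(i)a_i .$$
Each $\|\xi_j\|_2^2$ is a nonnegative Gaussian quadratic form of mean at most $\|\Delta_n\|_2^2$. So, if $\Delta_n\neq0$, then $E\exp(\|\xi_j\|_2^2/(4\|\Delta_n\|_2^2))\le\sqrt2$. By Jensen's inequality,
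$$E\max_{|S|=s}\frac1s\sum_{j\in S}\frac{\|\xi_j\|_2^2}{4\|\Delta_n\|_2^2}\le\log\frac{\sqrt2\,q}{s}.$$
The width is thus at most $4\|\Delta_n\|_2\sqrt{s\log(eq/s)}$. Now (8), (10), (11) and Cauchy–Schwarz give
$$\sum_{n=1}^rE\langle g,W_n\rangle\le C\rho\sqrt{rs\log(eq/s)}+C\rho\Big(\sum_n\eta_n^2H_n\Big)^{1/2}\le C\rho\sqrt{sL}.$$

For $W_*$, refine $\mathcal P_r$ by the value of $S(X)$. The resulting entropy is at most $H_r+s\log(eq/s)\le CsL$. On each cell both $S$ and $v_r$ are fixed, and
$$W_*=|f_X|^2-2\operatorname{Re}(f_X\overline{v_r})+|v_r|^2 .$$
The restrictions $a_{i,S}$ span a space of dimension at most $\min(sd,l)\le sD$, and $\|\sum_i(a_{i,S}a_{i,S}^*)^2\|\le sR^2$. By (F2), the width over the unit ball of vectors supported on $S$ is at most
$$R\sqrt{2s\log(2sD)}+2\sqrt s\,\|v_r\|_2 .$$
Hence (10) and (11) give $E\langle g,W_*\rangle\le C\rho\sqrt{sL}$. This proves (2). ■

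**Theorem 1:** Let $\Phi$ be any $N\times N$ unitary matrix, $1\le s\le q$ and $0<M\le N$. Then
$$E\delta_{s|d}\le C(\sqrt\theta+\theta),\qquad\theta=\frac{s\kappa(\Lambda+\log\kappa)}M. \tag{12}$$
For $\delta,\varepsilon\in(0,1)$, we have $\delta_{s|d}\le\delta$ with probability at least $1-\varepsilon$ whenever
$$M\ge C\,\frac{s\kappa}{\delta^2}\Big[\log(2s)\log\frac{eq}s+\log\frac\kappa\varepsilon\Big]. \tag{13}$$
For the DFT, and for every unitary matrix with entries of equal modulus, these bounds hold with $\kappa=d$.

*Proof:* For later use, take any nonempty set $I$ of rows, and put $Y_I=\sup_{x\in\Sigma_s}|Z(1_I|f_x|^2)|$. Symmetrization and the comparison of random signs with Gaussians give
$$EY_I\le\frac{\sqrt{2\pi}}M\,E\sup_{x\in\Sigma_s}\Big|\sum_{t\in I\cap\Omega}g_t|f_x(t)|^2\Big| .$$
Condition on $\Omega$. Apply Lemma 1 to the vectors $a_t/\sqrt\kappa$, $t\in I\cap\Omega$, with $D=\min(\kappa,|I|)$. Here $R^2\le M(1+Y_I)/\kappa$ and $El/D=p|I|/D\le M/\kappa$. By Jensen's inequality,
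$$EY_I\le C\sqrt{\theta_I(2+EY_I)},\qquad\theta_I=\frac{s\kappa\,(\Lambda+\log\min(\kappa,|I|))}M .$$
Solving this inequality gives
$$EY_I\le C(\sqrt{\theta_I}+\theta_I). \tag{14}$$
Taking $I$ to be the set of all rows proves (12).

Under (13) we have $E\delta_{s|d}\le\delta/2$. Apply (F3) with $k=s\kappa$, $\nu=1$ and $u=\delta/2$. The failure probability is at most $C\exp(-cM\delta^2/(s\kappa))$, which is at most $\varepsilon$ if the constant in (13) is large enough. ■

*Remark 2:* For $s\ge2$ and $4s\le q$, applying (13) at order $4s$ with a fixed $\delta<1/2$ implies Theorem 1 of [1], including its probability estimate. For $d=1$ and fixed $\delta$, the order in (13) is that of [7], where the stated dependence on the distortion is $\delta^{-5}\log(2s/\delta)$. It is remarked there that $\delta^{-5}$ can be replaced by $\delta^{-2}\log(2/\delta)$.

## IV. Lower Bounds and an Exact Threshold

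**Theorem 2:** Let $2\le s\le q$ and $0<M\le N/2$.

(a) If $s,d,q$ are powers of two and $\Phi$ is the Walsh–Hadamard matrix in binary order, then
$$E\delta_{s|d}\ge c\min\big(1,\sqrt{sd(\Lambda+\log d)/M}\big).$$

(b) If $\Phi$ is the DFT, then
$$E\delta_{s|d}\ge c\min\big(1,\sqrt{sd\log N/M}\big).$$

*Proof:* Put $k=sd$. Suppose $h_1,\dots,h_n$, with $n\ge2$, have the form $|f_x|^2$ with $x\in\Sigma_s$, and that $N^{-1}\sum_t(h_a-h_b)^2\ge k/12$ for $a\ne b$. We first show that
$$E\delta_{s|d}\ge c\min\big(1,\sqrt{k\log n/M}\big). \tag{15}$$

Subtracting an independent copy of $Z$ gives
$$2E\delta_{s|d}\ge M^{-1}E\max_a\sum_t\epsilon_t\xi_th_a(t),$$
with independent signs $\epsilon_t$ and independent Bernoulli variables $\xi_t$ of mean $2p(1-p)\ge p$. Since $0\le h_a\le k$, Chernoff's inequality shows that $\sum_t\xi_t(h_a-h_b)^2\ge kM/24$, except with probability $e^{-M/(96k)}$.

If $M\ge192k$, keep $\min(n,\lfloor e^{M/(192k)}\rfloor)$ of the functions. All pairs are then separated in this way with probability at least $1/2$, and (F4) gives (15).

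If $M<192k$, put $V=Z(h_1-h_2)$. Then $EV^2\ge k/(24M)$ and $EV^4\le3(EV^2)^2+(k/M)^2EV^2$. Thus $E|V|\ge(EV^2)^{3/2}/(EV^4)^{1/2}\ge c$, and (15) follows again.

(a) Identify indices with binary vectors, so that the blocks are the cosets of a subspace $V_0$ of size $d$. Write $s=2^a$ and $q=2^{a+b}$. At least $2^{ab}$ subspaces $V\supseteq V_0$ have size $k$, and each is a union of $s$ blocks.

The vector $x[\omega]=k^{-1/2}(-1)^{t_0\cdot\omega}1_V(\omega)$ has $|f_x|^2=k1_{t_0+V^\perp}$. Distinct affine subspaces of equal size share at most half their points. We obtain $n\ge k2^{ab}$ functions at mean squared distance at least $k$. Since $\log n\ge c(\Lambda+\log d)$, (15) applies.

(b) Put $m=\lfloor s/2\rfloor d\in[k/3,k/2]$, and let $K(\theta)=\sum_{|j|<m}(1-|j|/m)e(j\theta)$ be the Fejér kernel. We use two families.

Modulated flat unit vectors on $[0,m)$ give the $m$ functions $K(t/N-u/m)$, $0\le u<m$. By Parseval's identity, restricted to a complete residue system with $|j|\le m/2$, their mean squared distances are at least
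$$\tfrac14\sum_{j\bmod m}|e(ju/m)-e(ju'/m)|^2=m/2 .$$

Flat unit vectors on $[0,m)\cup[2um,2um+m)$, for $1\le u\le N/(4m)-1$, give the functions $K(t/N)(1+\cos(4\pi umt/N))$. The modulated parts have disjoint spectra, so the mean squared distances equal $\sum_{|j|<m}(1-|j|/m)^2\ge m/4$.

For large $N$, one of the two families has at least $c\sqrt N$ members, and (15) applies. For bounded $N$, use $E\delta_{s|d}\ge P(\Omega=\emptyset)\ge2^{-N}$. ■

We now identify the leading constant for the DFT with long blocks. Let $\mathcal U$ be the set of $\varphi\in L^2(\mathbb R)$ supported in $[-\frac12,\frac12]$ with $0<\|\varphi\|_2\le1$. Their transforms $\hat\varphi(t)=\int\varphi(\theta)e(t\theta)\,d\theta$ satisfy $|\hat\varphi|\le1$. With $\chi(u)=e^u-1-u$, define
$$\Gamma_\varphi(\lambda)=\int_{\mathbb R}\chi(\lambda|\hat\varphi|^2),\qquad J_\varphi(\delta)=\sup_{\lambda\ge0}\big(\lambda\delta-\Gamma_\varphi(\lambda)\big),\qquad J(\delta)=\inf_{\varphi\in\mathcal U}J_\varphi(\delta).$$

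Put $\beta=\sup_{\mathcal U}\|\hat\varphi\|_4^4$. Its value is $(0.8288\ldots)^2\approx0.687$; see [11]. For $\lambda\ge0$ we have $\frac12\lambda^2\|\hat\varphi\|_4^4\le\Gamma_\varphi(\lambda)\le\beta\chi(\lambda)$. Taking Legendre transforms gives
$$\frac{2\beta}{\delta^2}\le\frac1{J(\delta)}\le\frac{2\beta}{\delta^2}+\frac2{3\delta}. \tag{16}$$
For $a\ge1$ we have $\Gamma_\varphi(a\lambda)\ge a^2\Gamma_\varphi(\lambda)$, so $J(\delta)\le J(a\delta)\le a^2J(\delta)$. In particular, $J$ is continuous.

**Theorem 3:** Let $\Phi$ be the DFT, and fix $\delta\in(0,1)$ and $\gamma>0$. Let $d\to\infty$, with $s$ and $q$ depending on $d$ so that
$$\log(2s)\log(eq/s)=o(\log d),\qquad s\log d=o(q). \tag{17}$$
If $M=\gamma\,sd\log d$, then
$$P(\delta_{s|d}\le\delta)\to\begin{cases}1&\text{if }\gamma>1/J(\delta),\\0&\text{if }\gamma<1/J(\delta).\end{cases}$$

*Proof:* Put $k=sd$. Since $\log q\le C\Lambda$, (17) implies $q\to\infty$, $q=d^{o(1)}$ and $p\to0$. Represent rows by their residues of least absolute value modulo $N$, and let $I=\{t:|t|\le q^3\}$.

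First suppose $\gamma J(\delta)>1$. Choose $\delta'\in(0,\delta)$ and $\epsilon\in(0,1)$ with
$$\gamma J(\delta')>1+\epsilon,\qquad(1+\epsilon)\delta'+2\epsilon<\delta,$$
and put $k'=(1+\epsilon)k$.

*Step 1: localization.* Let $m=\lceil\epsilon d\rceil$ and
$$\psi_u(t)=(md)^{-1/2}\sum_{\omega=0}^{m-1}e(\omega(t-uq)/N),\qquad0\le u<d .$$
Orthogonality gives $\sum_u|\psi_u(t)|^2=1$. Also $|\psi_u(t)|^2\le q^2/(4\epsilon|t-uq|^2)$, so for every $t$,
$$\sum_{u:\,t\notin I+uq}|\psi_u(t)|^2\le1/(\epsilon q^2).$$
Use $|Z(h)|\le M^{-1}\sum_t|h(t)|$ and the fact that $N/M\le q$ for large $d$. Uniformly over $x\in\Sigma_s$ and $\Omega$,
$$Z(|f_x|^2)=\sum_uZ\big(1_{I+uq}|f_x\psi_u|^2\big)+o(1).$$

Each $f_x\psi_u$ equals $f_y$ for a vector $y$ with at most $2s$ nonzero blocks and at most $k'$ nonzero coordinates. The squared norms of these $d$ vectors sum to $\|x\|_2^2$. Define
$$\mathcal H=\{1_I|f_y|^2:\ y\in\Sigma_{2s},\ \|y\|_2=1,\ |\operatorname{supp}y|\le k'\},\qquad Y=\sup_{h\in\mathcal H}|Z(h)| .$$
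Translating $f_y$ does not change the support or the norm of $y$. Hence $\delta_{s|d}\le\max_{0\le u<d}Y_u+o(1)$, where each $Y_u$ has the law of $Y$. It suffices to prove
$$P\big(Y>(1+\epsilon)\delta'+2\epsilon\big)=o(1/d). \tag{18}$$

*Step 2: a small net.* Since $\log|I|\le C\Lambda$, (14) at order $2s$ gives $EY=o(1)$. Lemma 1, applied at order $2s$ to all $a_t/\sqrt d$ with $t\in I$ and $D=|I|$, gives
$$E\sup_{h\in\mathcal H}|\langle g,h\rangle|\le C\sqrt{kN\Lambda}.$$
Fix $\nu>0$. By (F4), $\mathcal H$ has a Euclidean $\sqrt{\nu kN}$-net $\mathcal N\subseteq\mathcal H$ with $\log|\mathcal N|\le C\Lambda/\nu=o(\log d)$.

Let $Y'$ be the supremum of $|Z(h-h')|$ over pairs in $\mathcal H$ at distance at most $\sqrt{\nu kN}$. These differences are bounded by $2k$, and $EY'\le2EY=o(1)$. For large $d$, (F3) gives
$$P(Y'>2\epsilon)\le C\exp\Big(-c\gamma\epsilon\log d\,\log\Big(1+\frac\epsilon{2\nu}\Big)\Big).$$
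Choose $\nu$ so small that this is at most $Cd^{-2}$. Then (18) will follow by a union bound over $\mathcal N$ once we show, uniformly in $h\in\mathcal H$,
$$P\big(|Z(h)|>(1+\epsilon)\delta'\big)\le d^{-\gamma J(\delta')/(1+\epsilon)+o(1)}. \tag{19}$$

*Step 3: a single function.* We need the following consequence of (F5) for convolution powers of a bounded function $G$:
$$\|G^{*n}\|_2\le\|(|G|^\#)^{*n}\|_2,\qquad n\ge2. \tag{20}$$

To prove it, we may assume $G\ge0$. We show by induction that $\int G^{*n}H\le\int(G^\#)^{*n}H^\#$ for all $H\ge0$. The case $n=2$ is (F5). Taking $H$ to be an indicator in the hypothesis shows that $\int_A(G^{*n})^\#\le\int_A(G^\#)^{*n}$ for every centered arc $A$. The function $G^\#*H^\#$ is symmetric decreasing, and so is a mixture of indicators of such arcs. Therefore (F5) gives
$$\int G^{*(n+1)}H\le\int(G^{*n})^\#\,(G^\#*H^\#)\le\int(G^\#)^{*(n+1)}H^\# .$$
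Taking $H=G^{*n}$ and applying Cauchy–Schwarz proves (20).

Let $h=1_I|f_y|^2\in\mathcal H$, and put $\alpha=k'/N$, which tends to $0$. Let $G$ equal $\sqrt N\,y[\omega]$ on $[\omega/N,(\omega+1)/N)$. Then $\|G\|_2=1$, the support of $G$ has measure at most $\alpha$, and
$$N|\hat G(t)|^2=|f_y(t)|^2\Big(\frac{\sin(\pi t/N)}{\pi t/N}\Big)^2 .$$
Since $|I|=o(N)$, for large $d$ we have $\tilde h(t):=h(t)/((1+\epsilon)k')\le|\hat G(t)|^2/\alpha$.

Write $|G|^\#(\theta)=\alpha^{-1/2}\varphi(\theta/\alpha)$ with $\varphi\in\mathcal U$. By (20) and Parseval's identity,
$$\alpha\sum_t\tilde h(t)^n\le\alpha\sum_{t\in\mathbb Z}|\hat\varphi(\alpha t)|^{2n}.$$
The right side is always at most $1$. When $n\alpha\le1$ it equals $\int|\hat\varphi|^{2n}$, because the convolution power of $|G|^\#$ does not wrap around the circle. Using $\log Ee^{u(\tau_t-p)}\le p\chi(|u|)$ and expanding $\chi$, we get for $\lambda\ge0$
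$$\log E\exp\big(\pm\lambda MZ(\tilde h)\big)\le\frac M{k'}\Big(\Gamma_\varphi(\lambda)+\sum_{n>1/\alpha}\frac{\lambda^n}{n!}\Big). \tag{21}$$

Let $\lambda_*$ solve $\Gamma_\varphi'(\lambda_*)=\delta'$. For $0\le\lambda\le\lambda_*$ we have $\Gamma_\varphi(\lambda)\le\lambda\Gamma_\varphi'(\lambda)/2\le\lambda\delta'/2$. Hence $\lambda=\min(\lambda_*,2J(\delta')/\delta')$ satisfies $\lambda\delta'-\Gamma_\varphi(\lambda)\ge J(\delta')$. This $\lambda$ is bounded independently of $h$, so the last sum in (21) is uniformly $o(1)$. Markov's inequality gives (19), which proves the first assertion.

*Step 4: the converse.* Suppose $\gamma J(\delta)<1$. Choose $\delta'>\delta$ and $\varphi\in\mathcal U$ with $\gamma J_\varphi(\delta')<1$. The quantity $J_\varphi(\delta')$ is $L^2$-continuous on $\mathcal U$, by the power series of $\Gamma_\varphi$ and because the maximizing $\lambda$ is at most $\delta'/\|\hat\varphi\|_4^4$. We may therefore assume that $\varphi$ is smooth and $\|\varphi\|_2<1$.

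Put $x[\omega]=k^{-1/2}\varphi(\omega/k-\frac12)$ for $0\le\omega<k$, and $x[\omega]=0$ otherwise. Then $x\in\Sigma_s$ for large $d$. Let $h=|f_x|^2$, and now put $\alpha=k/N=s/q$. Riemann sums show that $h(t)/k-|\hat\varphi(\alpha t)|^2\to0$ uniformly for $\alpha t$ in bounded sets. Summation by parts gives $h(t)/k\le C_\varphi(1+\alpha|t|)^{-2}$.

It follows that $M^{-1}\sum_{t\notin I}h(t)=o(1)$. Since $p\to0$, $\alpha\to0$ and $\alpha q^3\to\infty$, dominated convergence also gives, for every real $\lambda$,
$$\frac kM\log E\exp\Big(\lambda\frac MkZ(1_Ih)\Big)\to\Gamma_\varphi(\lambda).$$
The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [20], $Z(1_Ih)$ satisfies the large deviation principle with speed $M/k$ and with the Legendre transform of $\Gamma_\varphi$ as rate function. For a fixed $\delta''\in(\delta,\delta')$, this gives
$$P\big(Z(1_Ih)>\delta''\big)\ge d^{-\gamma J_\varphi(\delta')-o(1)}.$$

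There are $\lfloor N/|I|\rfloor=d^{1-o(1)}$ disjoint translates of $I$, and the corresponding translated events are independent. With probability tending to one, at least one of them occurs. Every translate of $h$ comes from a modulation of $x$, which lies in $\Sigma_s$. In that case $\delta_{s|d}\ge\delta''-o(1)>\delta$. ■

*Remark 3:* For the distortion $\delta=1/2$ used in [1], (16) places the threshold of Theorem 3 between $5.49\,sd\log d$ and $6.84\,sd\log d$. The converse used only one support, made of $s$ adjacent blocks. Under (17), covering all $\binom qs$ supports therefore costs asymptotically no more than covering that one.

## V. Conclusions

For every unitary matrix with entries of equal modulus, $O(\delta^{-2}sd[\log(2s)\log(eq/s)+\log d])$ random rows give the block RIP. For $s\ge2$ and $M\le N/2$, this number is of the right order for making the expected block RIP constant small in two cases: Walsh–Hadamard matrices with dyadic parameters, and the DFT with $\Lambda=O(\log N)$. Under (17), the threshold for the DFT is asymptotically $sd\log d/J(\delta)$. For the DFT with $\Lambda$ much larger than $\log N$, the upper and lower bounds proved here do not match, and they differ by a factor of at most $O(\log(2s))$.
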